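\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\im}{Im}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Resilience of bulk eigenvalue correlation statistics]{Resilience of Bulk Eigenvalue Correlation Statistics of Random Biregular Bipartite Graphs}
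\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many edges of a random biregular bipartite graph an adversary must change in order to alter its local eigenvalue statistics. The graph has $M\asymp N$ black vertices of degree $d\in[N^\gamma,N^{2/3-\gamma}]$ and $N$ white vertices. In a bulk window of about $d^{1/30}$ eigenvalues, we show that the normalized eigenvalues $\lambda$ can be moved to arbitrary positions $\mu$, up to $o(1/N)$, by $O(1+N\sqrt d\,\|\mu-\lambda\|_2)$ switchings. We prove a lower bound that matches this up to a factor $N^\e$ whenever $\|\mu-\lambda\|_2\geq1/N$. It follows that the $n$-point correlation function, averaged over $w=N^\omega\leq d^{1/50}$ spacings, has a threshold at $d^{1/2}w^{3/(2n)}$ changed edges for $n\neq2$ and at $d^{1/2}w^{1/2}$ for $n=2$, again up to factors $N^\e$. Above the latter threshold, every stationary ergodic point process of unit intensity can be imposed as the averaged local limit.
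\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Bulk universality is the principle that the eigenvalues of a large random matrix, viewed on the scale of their spacing, forget the distribution of the entries. For random $d$-regular graphs with $N^\gamma\leq d\leq N^{2/3-\gamma}$ it was proved by Bauerschmidt, Huang, Knowles and Yau \cite{BHKY}. It has since been extended to polylogarithmic degrees \cite{BH} and to fixed degrees \cite{HHW,O}. Biregular bipartite graphs, in the degree range of \cite{BHKY}, are the subject of Yang's papers \cite{Y1,Y2,Y3}.

The main result of \cite{Y2} is a stability theorem. The correlation functions, averaged over a window of $N^\omega$ spacings with $\omega$ small, do not change under a constrained Dyson Brownian motion up to time $N^{-1-\zeta}D^{1/2}$, where $D=d\wedge N^2/d^3$. The proof compares this flow with a Markov chain which, in that time, performs about $N^{-\zeta}dD^{1/2}$ \emph{random} switchings. \emph{Worst-case} switchings are controlled only when their number is bounded \cite[Lemma 5.1]{Y2}.

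In this paper, we find how far the stability theorem extends to worst-case perturbations, for the same degrees and for windows of $w=N^\omega\leq d^{1/50}$ spacings. All averaged correlation functions survive $d^{1/2}N^{o(1)}$ arbitrary changes of edges, and for every $\e>0$ some of them diverge after $d^{1/2}N^\e$ suitable switchings. Each correlation function has its own threshold, which up to factors $N^\e$ is
\begin{align}
d^{1/2}w^{3/2}\quad(n=1),\qquad d^{1/2}w^{1/2}\quad(n=2),\qquad d^{1/2}w^{3/(2n)}\quad(n\geq3).
\end{align}
These exponents come from one geometric fact. In a bulk window of about $d^{1/30}$ eigenvalues, the spectra that can be reached by changing $m\geq\sqrt d$ edges form a \emph{Euclidean} ball of radius $m/(N\sqrt d)$, up to a factor $N^\e$ in the radius and an error $o(1/N)$ in the eigenvalues. Theorems \ref{thm:stability} and \ref{thm:construction} state the two inclusions precisely.

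For comparison, the Hoffman--Wielandt inequality gives the much larger radius $\sqrt{m/d}$. Local laws together with a perturbation expansion, as in \cite{TV,BHKY}, bound the displacement of \emph{each} eigenvalue by about $m/(N\sqrt d)$ as long as $m\leq N^{-\e}\sqrt d$. We obtain this bound for the Euclidean norm of all the displacements in the window, and we obtain it for $m$ beyond $\sqrt d$, which is where all the thresholds lie.

The systematic study of resilience of random graphs goes back to Sudakov and Vu \cite{SV}. For random matrices, resilience of the rank is studied in \cite{FLM}, and sensitivity of the top eigenvector to random resampling in \cite{BLZ}. The constructions closest to ours are those of Alon and Wei \cite{AW}, who steer the second eigenvalue of a regular graph by switchings, and of Dong and McKenzie \cite{DM}, who prescribe the limits of a fixed number of top eigenvalues. Those results concern fixed degrees and accuracy $o(1)$. Here polynomially many bulk eigenvalues are prescribed, to an accuracy finer than their spacing. We know of no earlier sharp resilience threshold for local eigenvalue statistics.

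The argument has three steps.
\begin{itemize}
\item Step 1: Show that the law of the graph is approximately invariant under infinitesimal rotations of its rows, and deduce a concentration estimate that is uniform over superpolynomially many sparse test matrices.
\item Step 2: Split an arbitrary perturbation into a part of low rank and a sum of such test matrices, and convert the resulting estimate into a bound on eigenvalue displacements.
\item Step 3: Use a third moment computation to find a switching that makes progress in any given direction, and build the required graph greedily.
\end{itemize}

Several tools are borrowed. Integration by parts through switchings is a form of Stein's method and is used for regular graphs in \cite{BHKY,BHKY2}. A rotation invariance, for a limiting object, also appears in \cite{HHW}. Integration by parts against a soft maximum is familiar from Gaussian comparison \cite{C}. Lemma \ref{lem:BS} is a variant of the Birman--Schwinger principle, and the iteration in Step 3 is the greedy approximation scheme of \cite{J}. We need only a weak form of the local law of \cite{Y1}, which we prove in the appendix. The one result on random graphs that we quote is the second eigenvalue bound of \cite{Z}.

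\subsection{Notation}
Constants $c,C>0$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on all fixed parameters but not on $N$, which is always large. An event holds \emph{with high probability} if its complement has probability $O(N^{-q})$ for every fixed $q$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\leq N^\e V$ with high probability for every fixed $\e>0$. Such a bound holds \emph{simultaneously} for a family of parameters if one event serves for all of them. The operator norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the Euclidean or Hilbert--Schmidt norm.

\section{Switchings and the main results}
\subsection{The ensemble}
Fix $\gamma,\kappa>0$. Throughout the paper we assume
\begin{align}\label{eq:assumptions}
1\leq\alpha:=M/N\leq\kappa^{-1},\qquad N^\gamma\leq d\leq N^{2/3-\gamma},\qquad \sqrt\alpha-1+2\kappa\leq E_0\leq\sqrt\alpha+1-2\kappa,
\end{align}
where $d$ and $\alpha d$ are integers. Let $\Omega$ be the set of $M\times N$ matrices with entries in $\{0,1\}$, row sums $d$ and column sums $\alpha d$. These are the biregular graphs on $M$ black vertices, denoted $a,b$, and $N$ white vertices, denoted $j,l$. Let $A$ be uniform on $\Omega$, and set
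\begin{align}
H=d^{-1/2}\Big(A-\frac dN\one\one^*\Big),\qquad X=(H,H^*):=\begin{pmatrix}0&H\\H^*&0\end{pmatrix}.
\end{align}
This differs from the normalization of \cite{Y2} by a factor $\sqrt\alpha$. The matrix $H$ lies in the space $\mathscr M$ of real $M\times N$ matrices with vanishing row and column sums. We write $\lambda_1\leq\dots\leq\lambda_N$ for its singular values, so that the spectrum of $X$ consists of the $\pm\lambda_i$ and $M-N$ zeros. The same objects for another graph $A'\in\Omega$ carry a prime. The density of the $\lambda_i$ at the bulk energy $E_0$ is
\begin{align}
\varrho=\frac1\pi\sqrt{4-\big(E_0-(\alpha-1)/E_0\big)^2}\asymp1 .
\end{align}

Let $\dist(A,A')$ be the number of entries in which $A$ and $A'$ differ. Let $\mathscr X\subset\mathscr M$ be the set of all matrices $(e_a-e_b)(e_j-e_l)^*$. A \emph{switching} of $A$ is a nonzero $\xi\in\mathscr X$ with $A+\xi\in\Omega$. It involves four vertices and changes four entries. Finally, put
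\begin{align}
k=\lfloor d^{1/30}\rfloor,\qquad I(L)=[E_0-L/N,E_0+L/N],\qquad\mathscr I=[E_0-\kappa,E_0+\kappa].
\end{align}

\subsection{The cost of moving bulk eigenvalues}
The first result is a lower bound on the number of changes needed to move the eigenvalues in $I(k)$.

\begin{theorem}\label{thm:stability}
Assume \eqref{eq:assumptions} and fix $\e>0$. With high probability, every $A'\in\Omega$ satisfies
\begin{align}
\Bigg(\sum_{i:\,\lambda_i\in I(k)}\min\big\{N|\lambda_i'-\lambda_i|,\,k\big\}^2\Bigg)^{1/2}\leq N^\e\bigg(\frac{\dist(A,A')}{\sqrt d}+d^{-1/3}\bigg).
\end{align}
\end{theorem}

The second result shows that this is sharp in every direction. Call $\mu_1\leq\dots\leq\mu_N$ a \emph{target} if $\mu_i\in I(k)$ whenever $\lambda_i\in I(k)$, and $\mu_i=\lambda_i$ otherwise.

\begin{theorem}\label{thm:construction}
Assume \eqref{eq:assumptions}. With high probability, for every target $\mu$ there is a graph $A'\in\Omega$, obtained from $A$ by
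$\big\lceil\frac12\sqrt{dMN}\,\|\mu-\lambda\|_2\big\rceil$
vertex-disjoint switchings, such that
\begin{align}\label{eq:realize}
|\lambda_i'-\mu_i|\leq d^{-1/15}N^{-1}\qquad\text{whenever }\lambda_i\in I(2k).
\end{align}
\end{theorem}

The interval $I(k)$ contains $O(k)$ of the $\lambda_i$ with high probability, and $k^{1/2}d^{-1/15}=o(1)$. Hence, simultaneously for all targets with $\|\mu-\lambda\|_2\geq1/N$, the distance from $A$ to the nearest graph satisfying \eqref{eq:realize} lies between $N^{-\e}$ and $C$ times $N\sqrt d\,\|\mu-\lambda\|_2$.

\subsection{The main result: thresholds for bulk correlation statistics}
Fix $\omega>0$ and assume
\begin{align}\label{eq:window}
w:=N^\omega\leq d^{1/50}.
\end{align}

\begin{definition}
For $\varphi\in C_c^\infty(\R^n)$, the \emph{averaged $n$-point statistic} of $A$ is
\begin{align}
\mathscr C_\varphi(A)=\frac1{|I(w)|}\int_{I(w)}\ \sum_{i_1,\dots,i_n\text{ distinct}}\varphi\big(N\varrho(\lambda_{i_1}-E),\dots,N\varrho(\lambda_{i_n}-E)\big)\dd E .
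\end{align}
\end{definition}
Up to normalization, $\E\mathscr C_\varphi$ is the averaged correlation function of \cite[Definition 2.9]{Y2}.

\begin{theorem}\label{thm:correlation}
Assume \eqref{eq:assumptions} and \eqref{eq:window}. Fix $n\geq1$, $\e>0$ and $\varphi\in C_c^\infty(\R^n)$. Let $\theta_2=1/2$, and $\theta_n=3/(2n)$ for $n\neq2$. Then $\mathscr C_\varphi(A)\prec1$, and there is $\delta>0$ such that the following hold with high probability.
\begin{enumerate}
\item Every $A'\in\Omega$ with $\dist(A,A')\leq N^{-\e}d^{1/2}w^{\theta_n}$ satisfies $|\mathscr C_\varphi(A')-\mathscr C_\varphi(A)|\leq N^{-\delta}$.
\item If $\varphi\geq0$ and $\varphi(0)>0$, some $A'\in\Omega$ with $\dist(A,A')\leq N^{\e}d^{1/2}w^{\theta_n}$ satisfies $\mathscr C_\varphi(A')\geq N^\delta$.
\end{enumerate}
\end{theorem}

Since $|\mathscr C_\varphi|\lesssim N^n$ always, both statements pass to expectations. Thus the conclusion of \cite[Theorem 2.11]{Y2}, that all averaged correlation functions are unchanged, holds for every ensemble on $\Omega$ that can be coupled to $A$ within distance $d^{1/2}N^{o(1)}$. Since $\theta_n\to0$, it fails at distance $d^{1/2}N^\e$ for every $\e>0$.

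Convergence in distribution has its own threshold. Let $E$ be uniform on $I(w)$ and independent of all graphs under consideration, and set $\mathscr P(A)=\sum_i\delta_{N\varrho(\lambda_i-E)}$. We use the vague topology.

\begin{theorem}\label{thm:process}
Assume \eqref{eq:assumptions} and \eqref{eq:window}, and fix $\e>0$.
\begin{enumerate}
\item If a random $A'\in\Omega$ satisfies $\dist(A,A')\leq N^{-\e}\sqrt{dw}$, then $\mathscr P(A')$ and $\mathscr P(A)$ have the same subsequential limits in distribution.
\item For every stationary ergodic point process $\mathscr P$ on $\R$ of intensity one, there is a random $A'\in\Omega$ with $\dist(A,A')\leq N^\e\sqrt{dw}$ such that $\mathscr P(A')\to\mathscr P$ in distribution.
\end{enumerate}
\end{theorem}

For example, $N^\e\sqrt{dw}$ changes among the $Md$ edges suffice to produce Poisson statistics, GUE statistics, or a randomly shifted lattice.

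\begin{remark}
The exponents $1/30$ and $1/50$ limiting the windows have not been optimized. We make no claim about thresholds in larger windows. The proofs do not use universality for $A$.
\end{remark}

\section{Approximate rotation invariance}
\subsection{Integration by parts and a priori bounds}
For a smooth function $F$ on $\mathscr M$, define the random variable
\begin{align}\label{eq:seminorm}
[F]_q=\max_{1\leq p\leq q}\ \max_{\xi,\xi_1,\dots,\xi_p\in\mathscr X}\ \sup_{|\theta|\leq1}\big|\partial_{\xi_1}\cdots\partial_{\xi_p}F(H+\theta d^{-1/2}\xi)\big| .
\end{align}
This is a pointwise version of the seminorms in \cite{BHKY,Y2}. We refer to the sets $\{H+\theta d^{-1/2}\xi:|\theta|\leq1\}$ as the \emph{segments} through $H$. Write $\bar e_a=e_a-\one/M$ and $\bar e_j=e_j-\one/N$, and let $\partial_{aj}$ be the derivative in the direction
\begin{align}\label{eq:direction}
\bar e_a\bar e_j^{\,*}=\frac1{MN}\sum_{b,l}(e_a-e_b)(e_j-e_l)^*,
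\end{align}
which is a convex combination of elements of $\mathscr X$.

\begin{prop}\label{prop:ibp}
For every black vertex $a$ and all smooth functions $F_j$ on $\mathscr M$,
\begin{align}
\E\sum_jH_{aj}F_j=\frac1N\sum_j\E\,\partial_{aj}F_j+O\Big(d^{-1/2}\,\E\max_j[F_j]_2\Big).
\end{align}
The same formula holds for fixed $j$, with functions $F_a$ and sums over $a$.
\end{prop}

We measure perturbations against a smooth substitute for $|X-x-\ii\eta|^{-1}$. For $\eta>0$ let
\begin{align}\label{eq:g}
K_{x,\eta}=g_\eta(X-x),\qquad g_\eta(u)=\int_\eta^\infty\frac{\dd t}{u^2+t^2},\qquad\text{so that}\quad\frac1{|u|+\eta}\leq g_\eta(u)\leq\frac2{|u|+\eta}.
\end{align}
Let $K^\bullet_{x,\eta}$ and $K^\circ_{x,\eta}$ be the black and white diagonal blocks of $K_{x,\eta}$. They are obtained by applying the function $u\mapsto\frac12(g_\eta(u-x)+g_\eta(-u-x))$ to $(HH^*)^{1/2}$ and $(H^*H)^{1/2}$, respectively. In particular, the constant vector is an eigenvector of each block, with eigenvalue $g_\eta(x)$.

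\begin{prop}\label{prop:apriori}
The following hold.
\begin{enumerate}
\item Simultaneously for $x\in\mathscr I$, $\eta\in[N^{-1},1]$ and all vertices $u,v$, we have $|(K_{x,\eta})_{uv}|+[(K_{x,\eta})_{uv}]_3\prec1$.
\item Simultaneously, all subintervals of $\mathscr I$ of length $1/N$ contain $O_\prec(1)$ of the $\lambda_i$.
\item Fix $\e>0$. With high probability, every subinterval of $I(3k)$ of length $L/N$ with $L\geq N^\e$ contains $(1+o(1))\varrho L$ of the $\lambda_i$, with a uniform deterministic bound on the $o(1)$.
\end{enumerate}
\end{prop}

Both propositions are proved in the appendix.

\subsection{Rotations}
Let $S_{ab}=\bar e_a\bar e_b^{\,*}-\bar e_b\bar e_a^{\,*}$. The rotations $e^{tS_{ab}}$ fix $\one$ and therefore act on $\mathscr M$. Define
$\mathscr R_{ab}F(H)=\frac{\mathrm d}{\mathrm dt}F(e^{tS_{ab}}H)\big|_{t=0}$.

\begin{lemma}\label{lem:rotation}
For every smooth $F$, we have $|\E\mathscr R_{ab}F|\lesssim d^{-1/2}\,\E[F]_3$.
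\end{lemma}
\begin{proof}
Since $H\in\mathscr M$, we have $\mathscr R_{ab}=\sum_j(H_{bj}\partial_{aj}-H_{aj}\partial_{bj})$. Apply Proposition \ref{prop:ibp} to the two sums. Both main terms equal $N^{-1}\sum_j\E\,\partial_{aj}\partial_{bj}F$, so they cancel.
\end{proof}

\subsection{Uniform concentration}
An adversary who changes $r$ entries has $e^{O(r\log N)}$ choices, too many for a union bound over events of high probability. The next estimate replaces the union bound.

\begin{prop}\label{prop:uniform}
Let $1\leq r\leq d^{1/14}$ and $\eta\in[N^{-1},1]$. Let $\nu$ be a deterministic probability measure on $\mathscr I$, and put
$\sigma=N^{-1}\sup_u\int g_\eta(u-x)\dd\nu(x)$.
Let $\iota$ range over a deterministic set of cardinality $e^{O(r\log N)}$. For each $\iota$ and $x\in\mathscr I$, let $B_{\iota,x}=B_{\iota,x}(H)$ be a positive semidefinite $M\times M$ matrix such that
\begin{itemize}
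\item $B_{\iota,x}$ vanishes outside $V_\iota\times V_\iota$, for a deterministic set $V_\iota$ of at most $r$ black vertices;
\item each entry of $B_{\iota,x}$, as a function of $(x,H)$, is either a constant in $[-1,1]$ or, up to a fixed sign, a fixed entry of $K^\circ_{x,\eta}$;
\item $\sigma\sup_{\iota,x}\|B_{\iota,x}\|\prec1$.
\end{itemize}
Then
\begin{align}
\max_\iota Q_\iota\prec r,\qquad\text{where}\quad Q_\iota=\int\Tr\big(K^\bullet_{x,\eta}B_{\iota,x}\big)\dd\nu(x).
\end{align}
The same holds with the two colors exchanged.
\end{prop}

\begin{proof}
Fix $\e>0$ and let $\psi=N^\e$. Let $\Xi$ be the event, of high probability, on which the quantities in Proposition \ref{prop:apriori}(1) and in the third hypothesis are at most $\psi$. Abbreviate $K_x=K^\bullet_{x,\eta}$, let $\Pi=1-\one\one^*/M$, and set
\begin{align}
W^\iota=\int K_xB_{\iota,x}\dd\nu(x),\qquad\text{so that}\quad Q_\iota=\Tr W^\iota\geq0 .
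\end{align}

\emph{Three estimates for a fixed $\iota$.} Rotating the rows of $H$ conjugates $K_x$ and leaves $H^*H$ unchanged. Thus $\mathscr R_{ab}K_x=S_{ab}K_x-K_xS_{ab}$ and $\mathscr R_{ab}B_{\iota,x}=0$. Since $K_x$ commutes with $\Pi$,
\begin{align*}
\sum_be_b^*S_{ab}K_x=-(M-2)e_a^*\Pi K_x,\qquad\sum_be_b^*K_xS_{ab}=e_a^*\Pi K_x-\Tr(\Pi K_x)\,e_a^*\Pi .
\end{align*}
Moreover $\|K_x-\Pi K_x\|=g_\eta(x)\lesssim1$. On $\Xi$ we have $\Tr K_x\leq\psi M$ and $\Tr B_{\iota,x}\leq\psi r$, and therefore
\begin{align}\label{eq:drift}
\frac1{M-1}\sum_{a,b}\mathscr R_{ab}W^\iota_{ba}=\int\bigg(\frac{\Tr(\Pi K_x)\Tr(\Pi B_{\iota,x})}{M-1}-\Tr(\Pi K_xB_{\iota,x})\bigg)\dd\nu(x)=-Q_\iota+O(\psi^2r).
\end{align}
Next, $\mathscr R_{ab}Q_\iota=2\big(\Pi(W^\iota-(W^\iota)^*)\Pi\big)_{ba}$, so
\begin{align}\label{eq:gradient}
\sum_{a,b}|\mathscr R_{ab}Q_\iota|^2\leq16\|W^\iota\|_2^2 .
\end{align}
Finally, let $(u_i)$ be an orthonormal eigenbasis of $HH^*$, and write $K_xu_i=\chi_i(x)u_i$. Then $u_i^*W^\iota=u_i^*B^{(i)}$, where $B^{(i)}=\int\chi_i(x)B_{\iota,x}\dd\nu(x)$. This matrix is positive semidefinite, and its norm is at most $N\sigma\sup_x\|B_{\iota,x}\|$. Hence, on $\Xi$,
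\begin{align}\label{eq:selfbound}
\|W^\iota\|_2^2=\sum_iu_i^*(B^{(i)})^2u_i\leq N\psi\sum_iu_i^*B^{(i)}u_i=N\psi\,Q_\iota .
\end{align}

\emph{The soft maximum.} Let $\beta=\psi^{-2}$, fix an integer $s\geq0$, and define
\begin{align*}
\Phi=1+\log\sum_\iota e^{\beta Q_\iota}\geq1,\qquad p_\iota=\frac{e^{\beta Q_\iota}}{\sum_{\iota'}e^{\beta Q_{\iota'}}},\qquad\overline Q=\sum_\iota p_\iota Q_\iota,\qquad F_{ab}=\Phi^s\sum_\iota p_\iota W^\iota_{ba}.
\end{align*}
For any first order derivative $\partial$,
\begin{align}\label{eq:softderivative}
\partial(\Phi^sp_\iota)=\beta\Phi^sp_\iota\Big(\partial Q_\iota+\Big(\frac s\Phi-1\Big)\sum_{\iota'}p_{\iota'}\partial Q_{\iota'}\Big).
\end{align}
By Cauchy--Schwarz, \eqref{eq:gradient} and \eqref{eq:selfbound}, we have on $\Xi$
\begin{align*}
\frac1{M-1}\Big|\sum_{\iota,a,b}W^\iota_{ba}\,\mathscr R_{ab}(\Phi^sp_\iota)\Big|\lesssim\frac{\beta\Phi^s}N\sum_\iota p_\iota\|W^\iota\|_2^2\leq\psi^{-1}\Phi^s\,\overline Q .
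\end{align*}
Together with \eqref{eq:drift}, this gives on $\Xi$
\begin{align}\label{eq:divergence}
\frac1{M-1}\sum_{a,b}\mathscr R_{ab}F_{ab}\leq\Phi^s\Big(-\frac12\overline Q+C\psi^2r\Big).
\end{align}

\emph{The error in Lemma \ref{lem:rotation}.} On $\Xi$, the entries of $K_x$ and $B_{\iota,x}$, and their first three derivatives in directions from $\mathscr X$, are bounded by $\psi$ along all segments. So the entries of $W^\iota$ and their derivatives are $O(\psi^2r)$ there, and $[\beta Q_\iota]_3\lesssim r^2$. Since $r^2d^{-1/2}\leq1$, the functions $p_\iota$ and $\Phi$ change by at most a constant factor along a segment. Iterating \eqref{eq:softderivative}, we get $[\Phi^sp_\iota]_3\lesssim r^6\Phi^sp_\iota$. The function $W^\iota_{ba}$ vanishes identically unless $a\in V_\iota$. Consequently, on $\Xi$ and for every $b$,
\begin{align}\label{eq:error}
\sum_a[F_{ab}]_3\lesssim\sum_\iota|V_\iota|\cdot\psi^2r\cdot r^6\Phi^sp_\iota\leq\psi^2r^8\Phi^s .
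\end{align}

Off $\Xi$, both sides of \eqref{eq:divergence} and \eqref{eq:error} are bounded by a fixed power of $N$, because $\eta\geq N^{-1}$ and $\sum_\iota p_\iota=1$. That event therefore contributes $O(1)$ to expectations. Take expectations in \eqref{eq:divergence}, and use Lemma \ref{lem:rotation}, \eqref{eq:error} and $r^7\leq d^{1/2}$. We obtain $\E\Phi^s\overline Q\lesssim\psi^2r\,\E\Phi^s$. On the other hand,
\begin{align*}
\Phi=1+\beta\overline Q-\sum_\iota p_\iota\log p_\iota\leq\overline Q+Cr\log N .
\end{align*}
Hence $\E\Phi^{s+1}\lesssim\psi^2r\,\E\Phi^s$, and by induction $\E\Phi^s\lesssim(\psi^2r)^s$ for every fixed $s$. By Markov's inequality, $\max_\iota Q_\iota\leq\psi^2\Phi\leq\psi^5r$ with high probability. For the other color, rotate the columns and use the second form of Proposition \ref{prop:ibp}.
\end{proof}

\section{Worst-case stability of bulk eigenvalues}
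\subsection{A deterministic counting estimate}
For a real symmetric matrix $X$, let $\mathcal N(X;x)$ be the number of its eigenvalues in $(-\infty,x]$.

\begin{lemma}\label{lem:BS}
Let $X,V$ be real symmetric matrices and $\eta>0$. Put $h(x)=\|K^{1/2}VK^{1/2}\|_2$, where $K=g_\eta(X-x)$. Then
\begin{align}\label{eq:BS}
\mathcal N(X;x-\eta)-4h(x)^2\leq\mathcal N(X+V;x)\leq\mathcal N(X;x+\eta)+4h(x)^2 .
\end{align}
In particular, if $\lambda$ is the $p$-th eigenvalue of $X$ and $h<1/2$ on $[\lambda-2\eta,\lambda+2\eta]$, then the $p$-th eigenvalue of $X+V$ is within $\eta$ of $\lambda$.
\end{lemma}
\begin{proof}
At most $4h(x)^2$ eigenvalues of $K^{1/2}VK^{1/2}$ exceed $1/2$ in modulus. So $V=V_0+V_1$, where $V_1$ has rank at most $4h(x)^2$ and $\pm V_0\leq\frac12K^{-1}\leq\frac12(|X-x|+\eta)$. The form $X+V_0-x$ is nonpositive on the spectral subspace of $X$ for $(-\infty,x-\eta]$, and positive on the one for $(x+\eta,\infty)$. The min-max principle and interlacing give \eqref{eq:BS}. For the last claim, take $x=\lambda+\eta$, and then let $x$ increase to $\lambda-\eta$.
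\end{proof}

The quantity $\|K^{1/2}VK^{1/2}\|_2^2=\Tr(KVKV)$ is increasing in $K\geq0$. A positive semidefinite block matrix satisfies $K\leq2(K^\bullet\oplus K^\circ)$. Thus, for every $M\times N$ matrix $Y$,
\begin{align}\label{eq:blocks}
\big\|K^{1/2}(Y,Y^*)K^{1/2}\big\|_2^2\leq8\Tr(K^\bullet YK^\circ Y^*).
\end{align}

\subsection{Sparse perturbations}
We apply Proposition \ref{prop:uniform} twice. The first application verifies the hypothesis of the second.

\begin{lemma}\label{lem:minors}
Simultaneously for $x\in\mathscr I$ and integers $1\leq L\leq k$, every principal submatrix of $K^\bullet_{x,L/N}$ or $K^\circ_{x,L/N}$ of size at most $L$ has norm $O_\prec(1)$.
\end{lemma}
\begin{proof}
Since $\|\partial_xK_{x,L/N}\|\lesssim N^2$, a union bound over a grid reduces the claim to fixed $x$ and $L$. Consider $K=K^\bullet_{x,L/N}$; the other color is identical. For $1\leq r\leq L$, apply Proposition \ref{prop:uniform} with $\nu=\delta_x$ and $B=yy^*$, where $y$ ranges over the vectors in $\{0,\pm1\}^M$ with $r$ nonzero entries. Here $\sigma\leq2/L$ and $\|B\|=r$. We get $\|K^{1/2}y\|_2\prec\sqrt r$, simultaneously for all such $r$ and $y$.

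Let $v$ be a unit vector supported on $L$ coordinates, with moduli $v_1\geq\dots\geq v_L\geq v_{L+1}:=0$. Then $v=\sum_r(v_r-v_{r+1})y^{(r)}$, where $y^{(r)}$ is a sign vector with $r$ nonzero entries. Therefore
\begin{align*}
\|K^{1/2}v\|_2\prec\sum_r(v_r-v_{r+1})\sqrt r\leq\sum_r\frac{v_r}{\sqrt r}\leq\sqrt{1+\log L}.
\end{align*}
This proves the lemma.
\end{proof}

Let $\nu$ now be the uniform probability measure on $I(2k)$. Define a norm on $M\times N$ matrices by
\begin{align}
\|Y\|_{(L)}^2=\int\Tr\big(K^\bullet_{x,L/N}\,Y\,K^\circ_{x,L/N}\,Y^*\big)\dd\nu(x).
\end{align}

\begin{prop}\label{prop:sparse}
Simultaneously for integers $1\leq L\leq k$ and $m\geq1$, and for all $Y\in\{0,\pm1\}^{M\times N}$ with at most $m$ nonzero entries and at most $m/L$ of them in each row and each column,
\begin{align}
kL\,\|Y\|_{(L)}^2\prec m^2+k^{10}.
\end{align}
\end{prop}
\begin{proof}
Put $r=kL\leq d^{1/15}$. Call a matrix with entries in $\{0,\pm1\}$ \emph{elementary} if it has at most $r$ nonzero entries, at most one in each row, and at most $k$ in each column. We first show that
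\begin{align}\label{eq:elementary}
\|Y\|_{(L)}^2\prec r\qquad\text{simultaneously for all elementary }Y.
\end{align}
Take $B_{Y,x}=YK^\circ Y^*$ in Proposition \ref{prop:uniform}, where $K^\circ=K^\circ_{x,L/N}$. The first two hypotheses hold, and $\sigma\lesssim k^{-1}\log N$ by \eqref{eq:g}. The matrix $Y^*Y$ is diagonal, with integer entries at most $k$ and trace at most $kL$. List the columns in order, each as many times as it has nonzero entries, and distribute this list cyclically among $k$ groups. This writes $Y^*Y$ as a sum of $k$ coordinate projections of rank at most $L$. By Lemma \ref{lem:minors},
\begin{align*}
\|B_{Y,x}\|=\big\|(K^\circ)^{1/2}Y^*Y(K^\circ)^{1/2}\big\|\prec k ,
\end{align*}
simultaneously in $Y$ and $x$. This is the third hypothesis, and \eqref{eq:elementary} follows. It also holds with rows and columns exchanged in the definition of an elementary matrix.

Now let $Y$ be as in the statement, and let $t=\lceil m/r\rceil$. Write $Y=Y_1+Y_2+Y_3$ as follows. The matrix $Y_1$ consists of the rows of $Y$ with at most $t$ nonzero entries. Of the remaining entries, $Y_2$ contains those in columns of $Y$ with at most $t$ nonzero entries.

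Each column of $Y_1$ has at most $m/L\leq kt$ nonzero entries. Split it into at most $k$ columns with at most $t$ each. The resulting bipartite graph has maximum degree at most $t$, so by K\H{o}nig's edge coloring theorem it is a union of $t$ matchings. Cut the matchings into pieces with at most $r$ edges and undo the splitting. This writes $Y_1$ as a sum of at most $t+m/r\leq2t$ elementary matrices. The same argument, with the colors exchanged, applies to $Y_2$.

The matrix $Y_3$ is supported on at most $m/t\leq r$ rows and as many columns. It thus has at most $k^4$ nonzero entries, and each contributes $O_\prec(1)$ to the norm by Proposition \ref{prop:apriori}(1). The triangle inequality gives
$\|Y\|_{(L)}\prec t\sqrt r+k^4\lesssim m/\sqrt r+k^4$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stability}}
All estimates below hold simultaneously for $A'\in\Omega\setminus\{A\}$. Put
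\begin{align*}
m=\dist(A,A'),\qquad\ell=md^{-1/2}+d^{-1/3},\qquad\Delta_i=N|\lambda_i'-\lambda_i|.
\end{align*}
For an integer $1\leq L\leq k$, obtain $Y^{(L)}$ from $A'-A$ by setting to zero all rows and columns with more than $m/L$ nonzero entries. Then $A'-A-Y^{(L)}$ has rank at most $2L$, and $Y^{(1)}=A'-A$. Let $h_L$ be the function of Lemma \ref{lem:BS} for $\eta=L/N$ and $V=d^{-1/2}(Y^{(L)},(Y^{(L)})^*)$. By \eqref{eq:blocks}, Proposition \ref{prop:sparse} and $k^{10}\leq d^{1/3}$,
\begin{align}\label{eq:hintegral}
N\int_{I(2k)}h_L(x)^2\dd x\leq\frac{32k}d\|Y^{(L)}\|_{(L)}^2\prec\frac{\ell^2}L .
\end{align}

\emph{Small displacements.} Let $\lambda_i\in I(k)$ and $0<\delta<\min\{\Delta_i,1\}$. By Lemma \ref{lem:BS} with $\eta=\delta/N$, there is a point $x_0$ within $2/N$ of $\lambda_i$ such that $\|K_{x_0,\eta}^{1/2}(X'-X)K_{x_0,\eta}^{1/2}\|_2\geq1/2$. For $|x-\lambda_i|\leq1/N$, \eqref{eq:g} gives $K_{x_0,\eta}\leq8\delta^{-1}K_{x,1/N}$. Hence $\min\{\Delta_i,1\}\leq16h_1(x)$ for all such $x$. Square this inequality, integrate over $x$ and sum over $i$. Proposition \ref{prop:apriori}(2) and \eqref{eq:hintegral} yield
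\begin{align}\label{eq:small}
\sum_{\lambda_i\in I(k)}\min\{\Delta_i,1\}^2\prec\ell^2 .
\end{align}

\emph{Large displacements.} Let $C_0=2+6/\varrho$ and fix a small $\e'>0$. Let $N^{\e'}\leq L\leq k/C_0$ and $\eta=L/N$. By \eqref{eq:BS} and interlacing,
\begin{align}\label{eq:counts}
\mathcal N(X;x-\eta)-4h_L(x)^2-4L\leq\mathcal N(X';x)\leq\mathcal N(X;x+\eta)+4h_L(x)^2+4L .
\end{align}
Suppose that $\lambda_i\in I(k)$ and $\lambda_i'>\lambda_i+C_0\eta$, and let $x\in[\lambda_i+(C_0-1)\eta,\lambda_i+C_0\eta]$. Then $\mathcal N(X';x)<M+i$, whereas $\mathcal N(X;x-\eta)\geq M+i+5L$ by Proposition \ref{prop:apriori}(3). So $4h_L(x)^2\geq L$. If $\lambda_i'<\lambda_i-C_0\eta$, the other half of \eqref{eq:counts} gives the same bound on the reflection of this interval about $\lambda_i$. These intervals lie in $I(2k)$ and have length $L/N$, and each point lies in $O(L)$ of them. Therefore
\begin{align}\label{eq:large}
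\#\{i:\lambda_i\in I(k),\ \Delta_i>C_0L\}\lesssim\frac NL\int_{I(2k)}h_L(x)^2\dd x\prec\frac{\ell^2}{L^2}.
\end{align}

Finally, with $L$ running over the powers of two in $[N^{\e'},k/C_0]$,
\begin{align*}
\min\{\Delta_i,k\}^2\lesssim N^{2\e'}\min\{\Delta_i,1\}^2+\sum_LL^2\,\one(\Delta_i>C_0L).
\end{align*}
Sum over $i$ and use \eqref{eq:small} and \eqref{eq:large}. As $\e'$ is arbitrarily small, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:construction}}
\subsection{Finding one switching}
We use \cite[Theorem 1.1]{Z}, which in our notation reads as follows. If $d\leq\frac12N^{2/3}$, then for every $q>0$ there is $C_q$ such that the second largest singular value of $A$ is at most $C_q\sqrt{\alpha d}$ with probability at least $1-M^{-q}-e^{-M}$. In particular $\|H\|\prec1$.

In this section $\psi=d^{1/200}$ and $K=K_{E_0,k/N}$. By the above and Proposition \ref{prop:apriori}, with high probability
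\begin{align}\label{eq:good}
\|H\|\leq\psi,\qquad\max_vK_{vv}\leq\psi,\qquad\#\{i:\lambda_i\in I(k)\}\lesssim k .
\end{align}
We fix a graph satisfying \eqref{eq:good}, and use no other property of it. Equip $\mathscr M$ with the inner product $\langle R,R'\rangle_K=\Tr(K^\bullet RK^\circ R'^*)$. Every $\xi\in\mathscr X$ has $\|\xi\|_K\leq4\psi$.

\begin{lemma}\label{lem:one}
Let $R\in\mathscr M$, and let $\mathcal F$ be a set of at most $d$ vertices. There is a switching $\xi$ of $A$, involving no vertex of $\mathcal F$, such that
\begin{align}
\langle R,\xi\rangle_K\geq\frac2{\sqrt{MN}}\|K^\bullet RK^\circ\|_2-C\psi^2d^{-1/6}\|R\|_K .
\end{align}
\end{lemma}
\begin{proof}
Put $Z=K^\bullet RK^\circ\in\mathscr M$, $s=2\|Z\|_2/\sqrt{MN}$, $\Lambda=\psi\|R\|_K$ and $\delta=\psi d^{-1/2}$. We have $Z_{aj}=\langle f_a,f_j'\rangle$, where
\begin{align*}
f_a=(K^\bullet)^{1/2}e_a,\qquad f_j'=(K^\bullet)^{1/2}RK^\circ e_j,\qquad\max_a\|f_a\|_2\cdot\max_j\|f_j'\|_2\leq\Lambda .
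\end{align*}
In particular $|Z_{aj}|\leq\Lambda$ and $s\leq2\Lambda$. For $\xi=-(e_a-e_b)(e_j-e_l)^*$, consider
\begin{align*}
U=\langle R,\xi\rangle_K=Z_{al}+Z_{bj}-Z_{aj}-Z_{bl}.
\end{align*}
In this proof, expectations refer to a random choice of $a,b,j,l$. Suppose first that these are independent and uniform. Exchanging $j$ and $l$ shows that $\E U=\E U^3=0$. Since $Z\in\mathscr M$, the four terms of $U$ are uncorrelated, so $\E U^2=s^2$.

Now let $aj$ and $bl$ be independent uniform edges of $A$. The law of a uniform edge differs from that of a uniform pair by $H_{aj}/(M\sqrt d)$. For vectors $\phi_a,\phi_j'$ in any Euclidean space,
\begin{align*}
\Big|\sum_{a,j}\frac{H_{aj}}{M\sqrt d}\langle\phi_a,\phi_j'\rangle\Big|\leq\delta\max_a\|\phi_a\|_2\max_j\|\phi_j'\|_2 .
\end{align*}
For fixed $b,l$, each monomial in the expansion of $U^q$ has this form, because
\begin{align*}
Z_{aj}^{q_1}Z_{al}^{q_2}Z_{bj}^{q_3}Z_{bl}^{q_4}=\big\langle Z_{al}^{q_2}Z_{bl}^{q_4}f_a^{\otimes q_1},\ Z_{bj}^{q_3}(f_j')^{\otimes q_1}\big\rangle .
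\end{align*}
So replacing first $(a,j)$ and then $(b,l)$ by uniform edges changes $\E U^q$ by $O(\delta\Lambda^q)$ for $q\leq3$.

The matrix $\xi$ is a switching avoiding $\mathcal F$ unless $A_{al}=1$, or $A_{bj}=1$, or one of the four vertices lies in $\mathcal F$. This has probability $O(d/N)=O(\delta)$. After conditioning on the complementary event, we therefore still have
\begin{align*}
\E U=O(\delta\Lambda),\qquad\E U^2=s^2+O(\delta\Lambda^2),\qquad\E U^3=O(\delta\Lambda^3).
\end{align*}
Let $y$ be the maximum of $U$ on that event, so that $|y|\leq4\Lambda$. Then
\begin{align*}
0\leq\E(y-U)(U+s)^2=2s^2(y-s)+O(\delta\Lambda^3).
\end{align*}
If $s>\delta^{1/3}\Lambda$, this gives $y\geq s-C\delta^{1/3}\Lambda$. Otherwise the same bound follows from $y\geq\E U$.
\end{proof}

\subsection{The greedy construction}
Let $\mu\neq\lambda$ be a target, and let $H=\sum_i\lambda_iu_iv_i^*$ be a singular value decomposition. Put
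\begin{align*}
T=\sum_i(\mu_i-\lambda_i)u_iv_i^*,\qquad m=\Big\lceil\tfrac12\sqrt{dMN}\,\|T\|_2\Big\rceil,\qquad\tau=\frac{\sqrt d}m\,T .
\end{align*}
Singular vectors with positive singular value are orthogonal to constants, so $T\in\mathscr M$. We have $\|\tau\|_2\leq2/\sqrt{MN}$, and hence $\|\tau\|_K\leq\|K\|\,\|\tau\|_2\leq4$. By \eqref{eq:good}, $m\lesssim d^{1/2}k^{3/2}=o(d)$.

We choose switchings $\xi_1,\dots,\xi_m$ in turn, and write $R_q=q\tau-\xi_1-\dots-\xi_q$. Given the first $q$ of them, take $\xi_{q+1}$ from Lemma \ref{lem:one}, with $R=R_q$ and with $\mathcal F$ the set of vertices already used. Since $\langle R_q,\tau\rangle_K\leq\|K^\bullet R_qK^\circ\|_2\|\tau\|_2$, we get
\begin{align*}
\|R_{q+1}\|_K^2=\|R_q+\tau-\xi_{q+1}\|_K^2\leq\|R_q\|_K^2+C\psi^2d^{-1/6}\|R_q\|_K+C\psi^2 .
\end{align*}
Thus $\rho=\max_{q\leq m}\|R_q\|_K$ satisfies $\rho^2\lesssim m\psi^2d^{-1/6}\rho+m\psi^2$, and so
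\begin{align}\label{eq:residual}
d^{-1/2}\|R_m\|_K\lesssim d^{-1/2}\big(m\psi^2d^{-1/6}+\psi\sqrt m\big)\lesssim\psi^2k^{3/2}d^{-1/6}.
\end{align}
The switchings are vertex-disjoint, so $A'=A+\sum_q\xi_q$ lies in $\Omega$. Its normalization is $H'=H+T-d^{-1/2}R_m$.

The matrix $\widetilde X=(H+T,(H+T)^*)$ shares an eigenbasis with $X$, with $\pm\lambda_i$ replaced by $\pm\mu_i$. Corresponding eigenvalues differ by at most $2k/N$. Let $\eta=d^{-1/15}/N$. For $x\in I(3k)$, \eqref{eq:g} gives
\begin{align*}
g_\eta(\widetilde X-x)\leq12kd^{1/15}K .
\end{align*}
Apply Lemma \ref{lem:BS} to $\widetilde X$ and $V=X'-\widetilde X$. By \eqref{eq:blocks} and \eqref{eq:residual}, for all $x\in I(3k)$,
\begin{align*}
h(x)\lesssim\psi^2k^{5/2}d^{1/15-1/6}\leq d^{-1/150}.
\end{align*}
So $h<1/2$ on $I(3k)$, and the last claim of Lemma \ref{lem:BS} gives \eqref{eq:realize}. \qed

\section{Proofs of Theorems \ref{thm:correlation} and \ref{thm:process}}
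All statements become stronger as $\e$ decreases, so we take $\e$ small in terms of $\gamma,\omega,n$. Put $y_i=N(\lambda_i-E_0)$, $y_i'=N(\lambda_i'-E_0)$ and $\Delta_i=|y_i'-y_i|$. Let $\psi=N^{\e'}$, where $\e'>0$ is much smaller than $\e/n$. We work on an event of high probability on which Theorems \ref{thm:stability} and \ref{thm:construction} and Proposition \ref{prop:apriori} apply. In particular, every unit interval in $[-3k,3k]$ contains at most $\psi$ of the $y_i$. We have
\begin{align}\label{eq:phi}
\mathscr C_\varphi(A)=\frac1{2w}\sum_{i_1,\dots,i_n\text{ distinct}}\phi(y_{i_1},\dots,y_{i_n}),\qquad\phi(y)=\int_{-w}^w\varphi\big(\varrho(y-u\one)\big)\dd u .
\end{align}
The function $\phi$ and its gradient are $O(1)$. It vanishes unless its arguments are within $O(1)$ of each other and of $[-w,w]$. In particular $\mathscr C_\varphi(A)\prec1$.

\subsection{Below the threshold}
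Suppose $\dist(A,A')\leq N^{-\e}d^{1/2}w^{\theta_n}$, and let $\ell=N^{-\e/2}w^{\theta_n}$. Then $1\leq\ell\leq d^{3/100}=o(k)$. By Theorem \ref{thm:stability}, applied with $\e/3$, the truncation at $k$ is inactive and
\begin{align}\label{eq:budget}
\sum_{|y_i|\leq k}\Delta_i^2\leq\ell^2 .
\end{align}
Both $[-k,-k/2]$ and $[k/2,k]$ contain some $y_i$. Since the $y_i'$ are ordered, $|y_i|>k$ implies $|y_i'|\geq k/4$. Such indices contribute to neither statistic, and we discard them. Call a remaining index \emph{far} if $\Delta_i>1$. By \eqref{eq:budget} and Cauchy--Schwarz,
\begin{align}\label{eq:near}
\#\{i\text{ far}\}\leq\ell^2,\qquad\sum_{|y_i|\leq2w}\Delta_i\lesssim\ell\sqrt{\psi w}.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:correlation}(1)]
Let $n=1$. Then $\phi'$ vanishes outside an $O(1)$ neighborhood of $\{-w,w\}$. So $\phi(y_i')\neq\phi(y_i)$ only if $y_i$ is within $\Delta_i+O(1)$ of $\pm w$. There are $O(\psi\ell^{2/3})$ such indices with $\Delta_i\leq\ell^{2/3}$, and by \eqref{eq:budget} at most $\ell^{2/3}$ others. The statistic changes by $O(\psi\ell^{2/3}/w)=O(\psi N^{-\e/3})$.

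Let $n\geq2$. By \eqref{eq:near}, the tuples with no far index change the sum in \eqref{eq:phi} by $O(\psi^n\ell\sqrt w)$, and those with a far index contribute $O(\psi^{n-1}\ell^2)$ to the sum for $A$. It remains to bound the contribution of the latter to the sum for $A'$.

For $p\in\mathbb Z$, let $t_p$ be the number of far indices with $y_i'\in[p,p+1)$. For $R\geq1$, at most $5\psi R$ of them have $\Delta_i\leq R$. So at least half of them have $\Delta_i>\max\{1,t_p/(10\psi)\}$, and \eqref{eq:budget} gives $\sum_pt_p^3\lesssim\psi^2\ell^2$. Each unit interval contains $O(\psi)$ points $y_i'$ with $i$ not far. By H\"older's inequality, and since the $t_p$ are integers, the contribution in question is at most
\begin{align*}
C\sum_pt_p\Big(\psi+\sum_{|p'-p|\leq C}t_{p'}\Big)^{n-1}\lesssim\psi^{n-1}\sum_pt_p^n\lesssim\psi^{n-1}(\psi^2\ell^2)^{\max\{1,n/3\}} .
\end{align*}
Altogether,
\begin{align*}
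|\mathscr C_\varphi(A')-\mathscr C_\varphi(A)|\lesssim\psi^{2n}\bigg(\frac\ell{\sqrt w}+\frac{\ell^2+\ell^{2n/3}}w\bigg)\lesssim\psi^{2n}N^{-\e/2},
\end{align*}
because $\theta_n=\min\{1/2,3/(2n)\}$ for $n\geq2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:process}(1)]
Use \eqref{eq:near} with $n=2$, and let $f\in C_c^\infty(\R)$. The average of $|f(\varrho(y_i'-u))-f(\varrho(y_i-u))|$ over $u\in[-w,w]$ is $O(\min\{1,\Delta_i\}/w)$. It vanishes if $|y_i|>2w$ and $i$ is not far. The sum over $i$ is thus $O((\ell\sqrt{\psi w}+\ell^2)/w)=o(1)$. Hence $\int f\dd\mathscr P(A')-\int f\dd\mathscr P(A)\to0$ in probability, which implies the claim.
\end{proof}

\subsection{Above the threshold}
\begin{proof}[Proof of Theorem \ref{thm:correlation}(2)]
Let $n\neq2$ and $L=N^{\e/2}w^{1/n}\leq k$. Take the target that moves to $E_0$ all the $\lambda_i$ in $I(L)$, of which there are $\asymp L$. Theorem \ref{thm:construction} gives $A'$ with
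\begin{align*}
\dist(A,A')\lesssim d^{1/2}L^{3/2}=N^{3\e/4}d^{1/2}w^{\theta_n}.
\end{align*}
Now $\asymp L$ of the $y_i'$ are $o(1)$, and $\phi\geq c$ on every $n$-tuple of them. As $\phi\geq0$, we get $\mathscr C_\varphi(A')\gtrsim L^n/w\geq N^{\e/2}$.

Let $n=2$ and $L=N^{\e/2}$. Cut $I(w)$ into equal intervals of length $\asymp L/N$, and move the $\lambda_i$ in each interval to its midpoint. Then $N\|\mu-\lambda\|_2\lesssim L\sqrt w$, so $\dist(A,A')\lesssim N^{\e/2}\sqrt{dw}$. There are $\asymp w/L$ clusters of size $\asymp L$, so $\mathscr C_\varphi(A')\gtrsim L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:process}(2)]
Measure lengths in units of $1/(N\varrho)$, and cut $I(w)$ into equal blocks of length $L\asymp N^{\e/2}$. With high probability, each block contains at least $L_1$ of the $\lambda_i$, for a deterministic $L_1=(1-o(1))L$. Sample $\mathscr P$ independently of $A$. By the ergodic theorem, there is a deterministic $L_2=(1-o(1))L$, with $L_2<L$, such that $\mathscr P([0,L_2])\leq L_1$ with probability $1-o(1)$. If one of these events, or the event of Theorem \ref{thm:construction}, fails, put $A'=A$.

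Otherwise, define a target as follows. In each block, place a translate of $\mathscr P|_{[0,L_2]}$ on the initial segment of length $L_2$, and put the remaining points of that block at its right endpoint. Every point stays in its block, so Theorem \ref{thm:construction} gives $A'$ with $\dist(A,A')\lesssim N^{\e/2}\sqrt{dw}$.

With probability $1-o(1)$, the energy $E$ lies in one of the initial segments, at distance more than $\sqrt L$ from its ends. The target seen from $E$ then agrees on $[-\sqrt L,\sqrt L]$ with a shift of $\mathscr P$ by an amount independent of $\mathscr P$. By stationarity, this shift has the law of $\mathscr P$. By \eqref{eq:realize} and the ordering of the $\lambda_i'$, passing from the target to $A'$ moves the points in this range by $o(1)$ and brings in no others from a distance of order one or more. Hence $\mathscr P(A')\to\mathscr P$.
\end{proof}

\section{Appendix}
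\subsection{Switching estimates and Proposition \ref{prop:ibp}}
For black vertices $a,b$, let $\mathcal T_\pm=\{j:A_{aj}-A_{bj}=\pm1\}$. These sets have the same size $t=t_{ab}\leq d$. Write $\xi=(e_a-e_b)(e_j-e_l)^*$. The map $(A,j,l)\mapsto(A-\xi,l,j)$ is an involution of the triples with $j\in\mathcal T_+$ and $l\in\mathcal T_-$, and it preserves $t$. Thus, for any functions $f_j$ on $\Omega$,
\begin{align}\label{eq:exchange}
\E\sum_j(A_{aj}-A_{bj})f_j=\E\frac1t\sum_{\mathcal T_+\times\mathcal T_-}(f_j-f_l)=\E\frac1{2t}\sum_{\mathcal T_+\times\mathcal T_-}\big[(f_j-f_l)(A)-(f_j-f_l)(A-\xi)\big],
\end{align}
where terms with $t=0$ are zero. The average of $A_{bj}$ over $b$ is $d/N$. Let $\osc f$ be the largest change in $f$ under one switching of $A$. Averaging \eqref{eq:exchange} over $b$ gives
\begin{align}\label{eq:first}
\Big|\E\sum_j\Big(A_{aj}-\frac dN\Big)f_j\Big|\leq d\,\E\max_j\osc f_j .
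\end{align}

Now take $f_j=F_j(H)$, and put $\mathcal D=\max_j[F_j]_2$ and $U^b_{jl}=\partial_\xi(F_j-F_l)$. Taylor expansion in \eqref{eq:exchange} gives
\begin{align*}
\E\sum_jH_{aj}F_j=\frac1{2M}\sum_b\E\frac1{dt}\sum_{\mathcal T_+\times\mathcal T_-}U^b_{jl}+O(d^{-1/2}\E\mathcal D).
\end{align*}
The set $\mathcal T_+\times\mathcal T_-$ consists of $t^2$ of the $d^2$ pairs with $A_{aj}A_{bl}=1$. Hence
\begin{align*}
\frac1{dt}\sum_{\mathcal T_+\times\mathcal T_-}U^b_{jl}=\frac1{d^2}\sum_{j,l}A_{aj}A_{bl}U^b_{jl}+O\big((1-t/d)\mathcal D\big).
\end{align*}
Since $d-t_{ab}=\sum_jA_{aj}A_{bj}$, the average of $1-t_{ab}/d$ over $b$ is exactly $d/N\leq d^{-1/2}$.

Next we replace $A_{aj}$ by $d/N$, using \eqref{eq:first} with $f_j=d^{-2}\sum_lA_{bl}U^b_{jl}$. A switching changes at most two entries of row $b$, and it changes each $U^b_{jl}$ by $O(d^{-1/2}\mathcal D)$. So $\osc f_j\lesssim d^{-3/2}\mathcal D$, and the error is $O(d^{-1/2}\E\mathcal D)$. We then replace $A_{bl}$ by $d/N$ at the same cost, using \eqref{eq:first} for row $b$ with $f_l=(dN)^{-1}\sum_jU^b_{jl}$. By the symmetry between $j$ and $l$, and by \eqref{eq:direction}, what remains is
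\begin{align*}
\frac1{2MN^2}\sum_{b,j,l}\E U^b_{jl}=\frac1{MN^2}\sum_{b,j,l}\E\,\partial_\xi F_j=\frac1N\sum_j\E\,\partial_{aj}F_j .
\end{align*}
For a fixed white vertex, compare two columns instead. Then $t$ is replaced by $\alpha d$, and the prefactor is $(2N)^{-1}(\alpha d^2)^{-1}(d/N)^2$, which again equals $(2MN^2)^{-1}$. \qed

\subsection{A weak local law and Proposition \ref{prop:apriori}}
We use a standard recursive moment estimate and the induction on scales of \cite{BKY}. For $z=x+\ii\eta$ with $x\in\mathscr I$ and $0<\eta\leq1$, let
\begin{align*}
G=(X-z)^{-1},\qquad\Gamma=1\vee\max_{u,v}|G_{uv}|,\qquad s_\bullet=\frac1N\sum_aG_{aa},\qquad s_\circ=\frac1N\sum_jG_{jj}.
\end{align*}
Let $\zeta=z-(\alpha-1)/z$, and let $\mathfrak m$ be the root of $\mathfrak m^2+\zeta\mathfrak m+1=0$ in the upper half-plane. We have $\im\zeta\geq\eta$, and $|\zeta|\leq2-\kappa$ at $\eta=0$. By compactness, $\im\mathfrak m\geq c$, and the other root satisfies $\im(1/\mathfrak m)\leq-c$. Also $\im\mathfrak m(E_0+\ii0)=\pi\varrho/2$.

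We need two deterministic facts. First, the Ward identity gives $\sum_u|G_{uv}|^2\leq\Gamma/\eta$. Hence $|\partial_\eta G_{uv}|\leq\Gamma/\eta$, and
\begin{align}\label{eq:monotone}
\Gamma(x+\ii\eta/L)\leq L\,\Gamma(x+\ii\eta)\qquad(L\geq1).
\end{align}
Second, if $\Gamma\leq\sqrt d/16$, the resolvent identity shows that the entries of $G$ are at most $2\Gamma$ along all segments. In that case $[G_{uv}]_q\lesssim\Gamma^{q+1}$.

Fix $0<\e<1$ and let $\delta=(\e\wedge\gamma)/100$. We claim that, for each $z$ as above with $\eta\geq N^{-1+\e}$, with high probability
\begin{align}\label{eq:locallaw}
\Gamma\leq C,\qquad|s_\circ-\mathfrak m|\leq N^{-\delta}.
\end{align}
It suffices to prove this under the assumption that $\Gamma\leq N^\delta$ with high probability. Indeed, the assumption holds at $\eta=1$, and by \eqref{eq:monotone} the conclusion at $\eta$ implies the assumption down to $N^{-\delta/2}\eta$. A bounded number of steps covers all $\eta$.

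Let $\Psi=N^{10\delta}(d^{-1/6}+(N\eta)^{-1/4})\leq N^{-6\delta}$. For a black vertex $a$ and any vertex $v$, put
\begin{align*}
P=\delta_{av}+(z+s_\circ)G_{av}=\sum_jH_{aj}G_{jv}+s_\circ G_{av}.
\end{align*}
Fix an integer $q\geq2$, and apply Proposition \ref{prop:ibp} to $F_j=G_{jv}P^{q-1}\overline P{}^q$. The constant vector on either color class is an eigenvector of $G$ with eigenvalue $-1/z$. Therefore $\partial_{aj}G_{jv}=-G_{jj}G_{av}-G_{ja}G_{jv}+O(\Gamma/N)$. On the event $\Gamma\leq N^\delta$, we have $[P]_p\lesssim\Gamma^{p+2}$, and the Ward identity gives
\begin{align*}
\frac1N\sum_j\partial_{aj}G_{jv}=-s_\circ G_{av}+O(\Psi),\qquad\frac1N\sum_j|G_{jv}|\,|\partial_{aj}P|\lesssim\frac{\Gamma^4}{\sqrt{N\eta}}\leq\Psi^2 .
\end{align*}
On the same event,
\begin{align*}
d^{-1/2}\max_j[F_j]_2\lesssim d^{-1/2}\Gamma^7\sum_{p=1}^3(|P|+\Psi)^{2q-p}\leq\sum_{p=1}^3\Psi^p(|P|+\Psi)^{2q-p}.
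\end{align*}
The complementary event is negligible, since $\|G\|\leq N$. The terms containing $s_\circ G_{av}$ cancel, and we obtain
\begin{align*}
\E|P|^{2q}\lesssim\sum_{p=1}^3\Psi^p\,\E(|P|+\Psi)^{2q-p}.
\end{align*}
Young's inequality gives $\E|P|^{2q}\lesssim\Psi^{2q}$, so $P\prec\Psi$. The same argument applies to white vertices. Thus, with high probability, for all $a,j,v$,
\begin{align}\label{eq:self}
\delta_{av}+(z+s_\circ)G_{av}=O(N^{-5\delta}),\qquad\delta_{jv}+(z+s_\bullet)G_{jv}=O(N^{-5\delta}).
\end{align}
Summing the diagonal equations shows that $\alpha+(z+s_\circ)s_\bullet$ and $1+(z+s_\bullet)s_\circ$ are $O(N^{-5\delta})$. Their difference gives $z+s_\bullet=\zeta+s_\circ+O(N^{-5\delta})$. Hence
\begin{align*}
(s_\circ-\mathfrak m)(s_\circ-1/\mathfrak m)=s_\circ^2+\zeta s_\circ+1=O(N^{-4\delta}).
\end{align*}
Since $\im s_\circ\geq0$, we get $|s_\circ-\mathfrak m|\lesssim N^{-4\delta}$. The imaginary parts of $z+s_\circ$ and $z+s_\bullet$ are then bounded below, and \eqref{eq:self} gives $\Gamma\leq C$. This proves \eqref{eq:locallaw}.

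By a union bound over a fine grid, \eqref{eq:locallaw} holds simultaneously in $z$, up to a constant factor. Since $\e$ is arbitrary, \eqref{eq:monotone} then gives $\Gamma\prec1$ simultaneously for $x\in\mathscr I$ and $\eta\in[N^{-1},1]$. Part (1) of the proposition follows from
\begin{align*}
K_{x,\eta}=\int_\eta^\infty\im G(x+\ii t)\,\frac{\mathrm dt}t ,
\end{align*}
using $[G_{uv}]_3\lesssim\Gamma^4$ for $t\leq1$ and $\|G\|\leq1/t$ for $t\geq1$. In particular, by \eqref{eq:g},
\begin{align}\label{eq:trace}
\sum_{i,\pm}\frac\eta{|\pm\lambda_i-x|+\eta}\leq\eta\Tr K_{x,\eta}\prec N\eta .
\end{align}
Taking $\eta=1/N$ gives part (2).

For part (3), let $J$ be the interval and let $\eta=N^{-1+\e/2}$. The convolution of $\one_J$ with the Poisson kernel of width $\eta$ differs from $\one_J$, at distance $u$ from $\partial J$, by $O(\eta/(u+\eta))$. We have $2Ns_\circ(z)=\sum_{i,\pm}(\pm\lambda_i-z)^{-1}$. Applying \eqref{eq:trace} at the endpoints of $J$, and \eqref{eq:locallaw} with $\e/2$, we find
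\begin{align*}
\#\{i:\lambda_i\in J\}=\frac{2N}\pi\int_J\im s_\circ(x+\ii\eta)\dd x+O_\prec(N^{\e/2})=(1+o(1))\varrho L .
\end{align*}
This completes the proof of Proposition \ref{prop:apriori}. \qed

\end{document}
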